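# A sharp threshold for stochastic Lanczos quadrature on spin lattices with aperiodic dynamics, and a matching matrix-vector lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how many steps stochastic Lanczos quadrature needs to compute the partition function of a quantum spin system. The system may be any translation-invariant, finite-range lattice model whose dynamics is not periodic in time. Arithmetic is exact, and the number of spins $N$ tends to infinity. At each inverse temperature $\beta>0$ that is not a first-order transition, there is a threshold at $\kappa N$ steps, where $\kappa$ is an explicit integral of the entropy function. Above the threshold, one random vector gives the partition function and thermal expectations with exponentially small error, simultaneously at all higher temperatures. Below it, the estimate is exponentially too small. The same constant is a lower bound for every adaptive matrix-vector algorithm, on randomly rotated matrices whose entropy function is that of the model or a truncation of it. We also obtain a stopping criterion, a low-temperature separation from the undamped Chebyshev kernel polynomial method for models with small residual entropy, and a spectrum-dependent error bound valid for all Hermitian matrices.

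## 1. Introduction

This paper concerns the number of matrix-vector products needed to approximate
$$
Z(\beta)=\operatorname{tr}(e^{-\beta\mathbf H}),\qquad \langle\mathbf O\rangle_\beta=\operatorname{tr}(\mathbf Oe^{-\beta\mathbf H})/Z(\beta),
$$
where $\mathbf H$ is the Hamiltonian of $N$ spins with $d$ states each. The dimension is $n=d^N$. Let $\mathbf A=\mathbf H/N$ have eigenpairs $(\lambda_i,\mathbf u_i)$, and let $\mathbf v$ be uniform on the unit sphere of $\mathbb C^n$. As in Chen, Trogdon and Ubaru [CTU22], we work with the empirical spectral measure and its weighted version,
$$
\Phi=\frac1n\sum_i\delta_{\lambda_i},\qquad \Psi=\sum_i|\mathbf u_i^*\mathbf v|^2\delta_{\lambda_i}.
$$

With $k$ products, the Lanczos algorithm on $(\mathbf A,\mathbf v)$ produces an orthonormal basis $\mathbf Q$ and a tridiagonal matrix $\mathbf T$. The spectral measure of $(\mathbf T,\mathbf e_1)$ is the $k$-point Gaussian quadrature rule $G_k$ for $\Psi$. If the algorithm terminates early, then $G_k=\Psi$. Set
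$$
\mathbf y_k=\mathbf Qe^{-\beta N\mathbf T/2}\mathbf e_1,\qquad Z_k(\beta)=n\|\mathbf y_k\|^2=n\int e^{-\beta Nx}\,dG_k,\qquad \langle\mathbf O\rangle_{\beta,k}=\frac{\mathbf y_k^*\mathbf O\mathbf y_k}{\|\mathbf y_k\|^2}.
$$
This is stochastic Lanczos quadrature (SLQ), known in physics as the finite-temperature Lanczos method [JP94, ADEL03].

Its cost turns out to be a thermodynamic quantity. Roughly $e^{NS(x)}$ eigenvalues of $\mathbf A$ lie near $x\in[u_{\min},u_{\max}]$, where $S$ is the entropy per spin. The thermal energy per spin $u(\beta)$ solves $S'(u)=\beta$. Define
$$
\kappa(u)=\max_{u\le b\le u_{\max}}\ \frac1{2\pi}\int_u^bS'(x)\sqrt{\frac{b-x}{x-u}}\,dx. \tag{1.1}
$$
For the models of Definition 2.1, and away from first-order transitions, we show that SLQ passes from exponentially wrong to exponentially accurate at $k=\kappa(u(\beta))N$. We then prove a lower bound with the same constant for all algorithms that access a randomly rotated matrix only through products.

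### 1.1. Notation

Bold letters denote vectors and matrices. We write $\|f\|_I=\sup_I|f|$, and $\theta_k$ for the smallest node of $G_k$. The Chebyshev distribution $\mu^T_{a,b}$ has density $1/(\pi\sqrt{(b-x)(x-a)})$ on $[a,b]$. All limits are as $N\to\infty$ unless stated otherwise, and "with high probability" means with probability tending to one. Constants $c>0$ do not depend on $N$ and may change between occurrences. Arithmetic is exact.

## 2. Background

### 2.1. Past theoretical analysis

The bounds in [CTU22] show that SLQ is accurate for all $\beta$ at once, with error measured against $n$ times the maximum of the exponential on the spectrum. For a spin system, $Z(\beta)$ is exponentially smaller than this scale. That paper observes numerically that SLQ outperforms the kernel polynomial method (KPM) at large $\beta$. It asks for spectrum-dependent bounds, for stopping criteria, and for guarantees on $\langle\mathbf O\rangle_\beta$.

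The sampling error of a single vector is known to be exponentially small [HD00, SS13]. The Krylov error is harder to quantify and has been studied numerically [SRS20]. Polynomial approximation on the whole spectral interval [HL97] shows that $O(N\sqrt\beta)$ steps suffice for $\beta\ge1$, and this order cannot be improved by unweighted approximation [AA22].

The closest work is that of Hollenberg and Witte [HW96] and Witte and Bessis [WB99]. They study the scaling $k\propto N$ and derive limiting Lanczos coefficients from the cumulant generating function of the starting state. The description of this limit by an equilibrium problem is due to [WB99]. Their subject is the coefficients and the ground state. To our knowledge, no quadrature threshold or lower bound for other algorithms has been derived in this regime. Potential theory has also been applied to Krylov methods when $k\propto n$ [Kui00, BG12]. Formula (1.1) is a form of the Mhaskar–Rakhmanov–Saff equations [MS85, ST97].

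Lower bounds for spectral sums are proved in [DEM26], using the reduction of adaptive algorithms to block Krylov methods from [CDLLN23]. They concern worst-case spectra and hold up to constant factors.

### 2.2. Contributions

Theorem 3.1 bounds the Lanczos error for any Hermitian matrix by a weighted best approximation. The remaining results concern aperiodic spin systems.

- Theorems 3.3 and 3.8 establish the threshold and give the limiting free energy computed by SLQ at every budget $k\sim tN$.
- Theorem 3.7 gives the matching lower bound. For finding a low-energy vector, it holds for $\mathbf H$ itself in a random basis. For estimating $Z$, it holds for a pair of matrices built from the spectrum of $\mathbf H$, which need not be lattice Hamiltonians.
- Corollary 3.9 gives a stopping rule that uses only the Lanczos output and comes arbitrarily close to the threshold.
- Section 4 shows that $\kappa(u(\beta))=o(\sqrt\beta)$ as $\beta\to\infty$, and that it can stay bounded. If $S(u_{\min})<\frac12\ln d$ and $\beta$ is large, undamped Chebyshev KPM fails for every $0<t<c\sqrt\beta$.

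### 2.3. Spin systems

Fix $d\ge2$ and a Hermitian operator $\mathbf h$ acting on finitely many sites of $\mathbb Z^D$. Let $\mathbf H$ be the sum of the translates of $\mathbf h$ over a cubic torus with $N$ sites. For each local operator $\mathbf B$, the operators $e^{i\tau\mathbf H}\mathbf Be^{-i\tau\mathbf H}$ converge in norm as $N\to\infty$. The limits define the dynamics $\alpha_\tau$ on the quasi-local algebra [BR, §6.2.1].

**Definition 2.1.** The system is *aperiodic* if $\alpha_\tau\ne\mathrm{id}$ for every $\tau>0$.

The nearest-neighbor Heisenberg model is aperiodic in every dimension. Indeed, one flipped spin in the fully polarized state hops freely, so its return amplitude tends to zero.

Let $u_{\min}=\lim\lambda_{\min}$ and $u_{\max}=\lim\lambda_{\max}$, and let $u_0$ be the normalized trace of $\mathbf h$. Put
$$
P(\beta)=\lim N^{-1}\ln Z(\beta),\qquad S(x)=\inf_{\beta\in\mathbb R}\big(P(\beta)+\beta x\big)\quad(u_{\min}\le x\le u_{\max}).
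$$
Extend $S$ to $\mathbb R$ by its endpoint values. We use the following standard facts. See [BR, Theorems 6.2.40 and 6.2.42, Corollary 5.3.9] for (a), [Roo74] for strict convexity in (b), and [MAMW15, Lemma 11] for (c).

**Proposition 2.2.** *For an aperiodic system these limits exist, locally uniformly in $\beta$, and the following hold.*

*(a) $P(\beta)$ is the maximum of $s(\rho)-\beta\rho(\mathbf h)$ over translation-invariant states $\rho$, where $s$ is the entropy per site. Every maximizer is a KMS state and hence is faithful: $\rho(\mathbf B^*\mathbf B)>0$ for all quasi-local $\mathbf B\neq0$.*

*(b) $P$ is strictly convex and $P'(0)=-u_0$. Consequently $S$ is continuous and concave on $[u_{\min},u_{\max}]$, and positive and $C^1$ in the interior, where $S'$ takes every real value. Its only maximizer is $u_0$, with $S(u_0)=\ln d$. Also $P(\beta)=\max_{[u_{\min},u_{\max}]}(S(x)-\beta x)$.*

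*(c) For $u_{\min}<x\le u_0$, the number of $\lambda_i\le x$ is $e^{NS(x)+o(N)}$. The same holds for the number of $\lambda_i\ge x$ when $u_0\le x<u_{\max}$.*

Let $u(\beta)$ be the smallest solution of $S'(u)=\beta$. Call $\beta$ *regular* if the solution is unique. The exceptions are the first-order transitions, of which there are at most countably many.

Set $\bar\beta(a,b)=\int S'\,d\mu^T_{a,b}$, which is nonincreasing in both arguments. By Fubini's theorem, the expression maximized in (1.1) equals $\frac14\int_u^b\bar\beta(u,b')\,db'$. Hence
$$
\kappa(u)=\frac14\int_u^{u_{\max}}\max\{\bar\beta(u,b),0\}\,db. \tag{2.1}
$$
Thus $\kappa$ is continuous and strictly decreasing on $(u_{\min},u_0]$, with $\kappa(u_0)=0$. Let $a(t)$ be its inverse, and set $a(t)=u_{\min}$ for $t\ge\sup\kappa$.

## 3. Main bounds

We begin with a bound for an arbitrary $n\times n$ Hermitian matrix $\mathbf A$. On $I=[\lambda_{\min},\lambda_{\max}]$, define
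$$
w(x)=\inf_{\beta\in\mathbb R}\int e^{\beta(x-y)}\,d\Phi(y).
$$
This weight is continuous and log-concave, satisfies $1/n\le w\le1$, and equals one at the mean of $\Phi$. The proof below controls quadrature sums through the sign of the Gaussian remainder, a classical device; see for instance [Lub86].

**Theorem 3.1.** *Let $\mathbf A$ be Hermitian, $\delta\in(0,1)$, and $C=1+4\ln(4/\delta)\ln n$. Then $\int w^{-1}d\Phi\le C$. With probability at least $1-\delta$, the same bound holds for $\Psi$ and every $G_k$. On this event, for all $k$ and all functions $f$ on $I$,*
$$
\Big|\int f\,d(\Psi-G_k)\Big|\le2C\inf_{\deg p<2k}\|(f-p)w\|_I,\qquad
\|f(\mathbf A)\mathbf v-\mathbf Qf(\mathbf T)\mathbf e_1\|\le2\sqrt C\inf_{\deg p<k}\|(f-p)\sqrt w\|_I .
$$

*Proof.* Order the eigenvalues and put $\omega_i=n|\mathbf u_i^*\mathbf v|^2$. These variables are exchangeable, and $\mathbb E\omega_1^j\le j!$ gives $\mathbb Ee^{\omega_1/2}\le2$. Their running averages, taken from either end of the spectrum, are reverse martingales. By Doob's inequality, with probability at least $1-\delta$ all these averages are at most $R=2\ln(4/\delta)$.

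On this event $\Psi\le R\Phi$ on every half-line. Even derivatives of an exponential are nonnegative, so the Gaussian remainder formula gives
$$
\int e^{-\beta x}dG_k\le\int e^{-\beta x}d\Psi\le R\int e^{-\beta x}d\Phi\qquad(\beta\in\mathbb R). \tag{3.1}
$$
Let $\Upsilon$ be any of the three measures. For $x$ below the mean of $\Phi$, Jensen's inequality lets us restrict the infimum defining $w$ to $\beta\ge0$. Markov's inequality then gives $\Upsilon((-\infty,x])\le Rw(x)$, and the upper tail is handled in the same way. Hence $\Upsilon\{w\le1/y\}\le2R/y$ for $y>1$, and
$$
\int w^{-1}d\Upsilon\le1+\int_1^n\frac{2R}y\,dy=C.
$$
For $\Phi$ this calculation requires no random event.

The quadrature rule is exact for degree less than $2k$, and the vector approximation is exact for degree less than $k$. Subtract $p$ and apply the triangle inequality, using
$$
\|(f-p)(\mathbf A)\mathbf v\|^2=\int|f-p|^2d\Psi,\qquad \|(f-p)(\mathbf T)\mathbf e_1\|^2=\int|f-p|^2dG_k.\qquad\square
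$$

**From now on, $\mathbf A=\mathbf H/N$ comes from an aperiodic system.** Then $nw(x)=\inf_\beta Z(\beta)e^{\beta Nx}$. By compactness, finitely many values of $\beta$ approximate the infimum defining $S$ to any prescribed accuracy. Thus $nw\le e^{NS+o(N)}$ uniformly on $I$. Taking $\delta=e^{-N}$ in Theorem 3.1 gives, simultaneously for all $\phi\ge0$ and all $k$,
$$
n\int\phi\,d\Upsilon\le e^{o(N)}\|\phi e^{NS}\|_I,\qquad\Upsilon\in\{\Phi,\Psi,G_k\}. \tag{3.2}
$$
This holds surely for $\Phi$, and with probability at least $1-e^{-N}$ for the others.

### 3.1. Uniform approximation of thermal quantities

The next lemma identifies $\kappa$ as the mass of an equilibrium measure. Its proof uses the functional of Mhaskar and Saff [MS85].

**Lemma 3.2.** *Let $a\in(u_{\min},u_0)$. There are $b\in(u_0,u_{\max}]$, a measure $\nu$ of mass $\kappa(a)$ with support $[a,b]$, and a constant $\ell$ such that*
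$$
L(z)=2\int\ln|z-y|\,d\nu(y)-\ell
$$
*is continuous on $\mathbb C$, with $L+S=0$ on $[a,b]$ and $L+S<0$ on the rest of $[u_{\min},u_{\max}]$.*

*There are also real polynomials $\pi_N$ of degree $\lfloor\kappa(a)N\rfloor$, with zeros in $[a,b]$, such that $N^{-1}\ln|\pi_N|^2\to L$ locally uniformly off $[a,b]$, and $|\pi_N|^2\le e^{NL+o(N)}$ uniformly on bounded subsets of $\mathbb R$.*

*Proof.* Put $t=\kappa(a)$. Apply [ST97, Theorems I.1.3 and I.5.1] to the continuous external field $-S/(2t)$ on $[u_{\min},u_{\max}]$. We obtain a measure $\nu$ of mass $t$ and a constant $\ell$ such that $L$ is continuous, $L+S\le0$ on this interval, and equality holds on $\operatorname{supp}\nu$. Off the support, $L+S$ is strictly concave. The support is therefore an interval, and the inequality is strict outside it.

Recall that $\int\ln|x-y|\,d\mu^T_{a',b'}(x)\ge\ln((b'-a')/4)$, with equality exactly for $y\in[a',b']$. Thus for $[a',b']\subset[u_{\min},u_{\max}]$,
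$$
\Lambda(a',b'):=2t\ln\frac{b'-a'}4+\int S\,d\mu^T_{a',b'}\le\ell+\int(L+S)\,d\mu^T_{a',b'}\le\ell .
$$
Both inequalities are equalities exactly when $[a',b']=\operatorname{supp}\nu$. Also $\Lambda$ is concave, because $\mu^T_{a',b'}$ is the law of $a'+(b'-a')X$ for a fixed random variable $X$.

Let $b=\sup\{b'<u_{\max}:\bar\beta(a,b')>0\}$, so that $b>u_0$. Either $\bar\beta(a,b)=0$, or $b=u_{\max}$ and $\bar\beta(a,b)\ge0$ by monotone convergence. By (2.1), $b$ attains the maximum in (1.1), which means $2t=\int(b-x)S'\,d\mu^T_{a,b}$. At $(a,b)$ we therefore have
$$
\partial_{a'}\Lambda=\frac{-2t+\int(b-x)S'\,d\mu^T_{a,b}}{b-a}=0,\qquad \partial_{b'}\Lambda=\bar\beta(a,b).
$$
So $(a,b)$ maximizes $\Lambda$, and $\operatorname{supp}\nu=[a,b]$.

Place the zeros of $\pi_N$ at equally spaced quantiles of $\nu$, and take leading coefficient $e^{-N\ell/2}$. Weak convergence gives the limit off $[a,b]$. The last claim follows from $|\pi_N(x)|\le|\pi_N(x+i\varepsilon)|$ and the continuity of $L$. $\square$

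**Theorem 3.3.** *For an aperiodic system, fix $\beta_0>0$ and $t>\kappa(u(\beta_0))$. There is $c>0$ such that, for large $N$ and any deterministic $\mathbf O$ with $\|\mathbf O\|_2\le1$, with probability at least $1-e^{-cN}$,*
$$
\Big|\frac{Z_k(\beta)}{Z(\beta)}-1\Big|\le e^{-cN},\qquad|\langle\mathbf O\rangle_{\beta,k}-\langle\mathbf O\rangle_\beta|\le e^{-cN}
$$
*for all $k\ge tN$ and all $\beta\in[0,\beta_0]$.*

*Proof.* Choose $a<u(\beta_0)$ with $\kappa(a)<t$, and apply Lemma 3.2. All estimates below are uniform in $\beta\in[0,\beta_0]$. The maximizers of $S(x)-\beta x$ lie in $[u(\beta_0),u_0]\subset(a,b)$. So for large $N$,
$$
S(x)-\beta x\le P(\beta)-c\qquad(x\in I\setminus(a,b)). \tag{3.3}
$$
Let $\Gamma_\eta$ be the boundary of the rectangle $a-\eta\le\operatorname{Re}z\le b+\eta$, $|\operatorname{Im}z|\le1$. For $x\in[a,b]$ and $y\ne0$ we have $L(x+iy)>L(x)=-S(x)$. Since neither $a$ nor $b$ is a maximizer, $-\beta\operatorname{Re}z-L(z)<P(\beta)$ on all of $\Gamma_0$. By compactness, for some small $\eta>0$,
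$$
-\beta\operatorname{Re}z-L(z)\le P(\beta)-c\qquad(z\in\Gamma_\eta\cup\Gamma_{2\eta}). \tag{3.4}
$$

Let $p$ interpolate $f(z)=e^{-\beta Nz/2}$ at the zeros of $\pi_N$, so that $\deg p<k$. For $x\in I$, one of these two contours, say $\Gamma$, is at distance at least $\eta/2$ from $x$. Hermite's formula reads
$$
f(x)\,\mathbb 1(x\text{ inside }\Gamma)-p(x)=\frac1{2\pi i}\oint_\Gamma\frac{\pi_N(x)f(z)}{\pi_N(z)(z-x)}\,dz.
$$
Combining it with (3.3), (3.4) and Lemma 3.2 gives $|f-p|^2e^{NS}\le e^{N(P(\beta)-c)+o(N)}$ on $I$. By Theorem 3.1, with probability at least $1-e^{-N}$,
$$
n\|e^{-\beta\mathbf H/2}\mathbf v-\mathbf y_k\|^2\le e^{-cN}Z(\beta). \tag{3.5}
$$

The sampling error is treated as in [HD00, SS13], with a derivative added for uniformity. Put $\boldsymbol\rho=e^{-\beta\mathbf H}/Z(\beta)$ and
$$
X(\beta)=n\mathbf v^*\boldsymbol\rho^{1/2}\mathbf O\boldsymbol\rho^{1/2}\mathbf v-\langle\mathbf O\rangle_\beta.
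$$
Both $X$ and $X'$ have mean zero. The bound $\operatorname{Var}(n\mathbf v^*\mathbf B\mathbf v)\le\|\mathbf B\|_F^2$ and Hölder's inequality give
$$
\mathbb E|X|\le\|\boldsymbol\rho\|_F,\qquad \mathbb E|X'|\le2\|\mathbf H\|_2\|\boldsymbol\rho\|_F.
$$
The quantity $\|\boldsymbol\rho\|_F^2=Z(2\beta)/Z(\beta)^2$ is nondecreasing in $\beta\ge0$, since $\ln Z$ is convex. It is exponentially small at $\beta_0$, because for $x=u(2\beta_0)$,
$$
2P(\beta_0)\ge2S(x)-2\beta_0x=P(2\beta_0)+S(x)>P(2\beta_0).
$$
Integrating $X'$ gives $\mathbb E\sup_{[0,\beta_0]}|X|\le e^{-cN}$. Apply Markov's inequality for $\mathbf O$ and for the identity, and combine with (3.5). $\square$

### 3.2. Lower bounds for all algorithms

Below the threshold, polynomials of the available degree cannot concentrate on low energies.

**Lemma 3.4.** *Let $u\in(u_{\min},u_0)$ and $0<t<\kappa(u)$. There are $c,\delta>0$ and a compact interval $K\subset(u,u_{\max})$ with the following property. For every real polynomial $\phi$ of degree at most $2tN$, some interval $J\subset K$ of length $\delta/N$ satisfies*
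$$
\|\phi e^{NS}\|_{[u_{\min}-c,\,u]}\le e^{-cN}\inf_J|\phi|e^{NS}.
$$

*Proof.* Assume $\phi\ne0$. Apply Lemma 3.2 at a point $a>u$ with $\kappa(a)\ge t$. Choose $c$ so that $L+S\le-3c$ on $[u_{\min}-c,u]$. Let $M=\|\phi e^{NS}\|_{[a,b]}$ be attained at $x_*$.

The function $\ln|\phi|-NL$ is subharmonic off $[a,b]$, bounded above at infinity, and at most $\ln M$ on $[a,b]$. By the maximum principle, the left side of the claim is at most $e^{-3cN}M$.

Choose $\eta\in(0,b-a)$ so that $S$ varies by at most $c$ on intervals of length $\eta$. Take such an interval $I_*\subset[a,b]$ containing $x_*$. Fix $\gamma\in(0,1)$ with
$$
\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^{2t}<e^c.
$$
The Remez inequality [BE95, Theorem 5.1.1] bounds $\|\phi\|_{I_*}$ by $\big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\big)^{\deg\phi}$ times the supremum of $|\phi|$ on any subset of measure $(1-\gamma)\eta$. Hence the subset of $I_*$ where $|\phi|>e^{-cN}|\phi(x_*)|$ has measure at least $\gamma\eta$.

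Its intersection with $K=[a,b-\gamma\eta/2]$ has measure at least $\gamma\eta/2$ and at most $2tN+1$ components. One of these contains an interval $J$ of length $\delta/N$, and on $J$ we have $|\phi|e^{NS}\ge e^{-2cN}M$. $\square$

We must also know that $J$ contains its share of eigenvalues. This is where periodic dynamics has to be excluded.

**Lemma 3.5.** *Fix $\delta>0$ and a compact interval $K\subset(u_{\min},u_{\max})$. Every interval $J\subset K$ of length $\delta/N$ contains at least $e^{NS(x)-o(N)}$ eigenvalues of $\mathbf A$, uniformly in $J$ and $x\in J$.*

*Proof.* We first construct an operator that changes the energy by a small amount. We use the spectral calculus for $\alpha$ from [BR, §3.2.3]. Taking adjoints negates spectra, and the spectrum of a product lies in the closure of the sum of the spectra. Lattice translations preserve spectra. The product of a nonzero operator with a distant translate of another is nonzero, since the trace state factorizes asymptotically.

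It follows that the spectrum of $\alpha$ is a closed subgroup of $\mathbb R$. If it lay in $\omega\mathbb Z$ for some $\omega>0$, then $\alpha_{2\pi/\omega}$ would be the identity. So it is all of $\mathbb R$. There are therefore a local $\mathbf B$ and a Schwartz function $\varphi$, with $\int\varphi(\tau)e^{i\omega\tau}d\tau$ supported in $\omega\in(\delta,3\delta)$, such that
$$
\mathbf B_N=\int\varphi(\tau)e^{i\tau\mathbf H}\mathbf Be^{-i\tau\mathbf H}d\tau
$$
has a nonzero norm limit $\mathbf B_\infty$. The operator $\mathbf B_N$ raises the energy by an amount in $(\delta,3\delta)$, and $\mathbf B_N^*$ lowers it by such an amount.

Let $\boldsymbol\Pi_E$ be the spectral projector of $\mathbf H$ on $[E-\delta,E+\delta]$, and let $\mathcal N(E)$ be its rank. Let $K'\subset(u_{\min},u_{\max})$ be a compact interval containing $K$ in its interior. We claim that there are $\eta,c>0$ such that, for large $N$, the conditions
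$$
E/N\in K',\qquad \ln\mathcal N(E)\ge N(S(E/N)-\eta) \tag{3.6}
$$
imply that both $\|\mathbf B_N\boldsymbol\Pi_E\|_F^2$ and $\|\mathbf B_N^*\boldsymbol\Pi_E\|_F^2$ are at least $c\,\mathcal N(E)$.

Otherwise, take counterexamples with $N\to\infty$, $\eta,c\to0$ and $E/N\to x$. A weak limit point $\rho$ of the states $\boldsymbol\Pi_E/\mathcal N(E)$ is translation invariant and has $\rho(\mathbf h)=x$. Subadditivity of entropy over a tiling by fixed cubes gives $s(\rho)\ge S(x)$. Thus $\rho$ is a maximizer in Proposition 2.2(a) at $\beta=S'(x)$, so it is faithful. But it vanishes on $\mathbf B_\infty^*\mathbf B_\infty$ or on $\mathbf B_\infty\mathbf B_\infty^*$, a contradiction.

Now $\|\mathbf B_N\boldsymbol\Pi_E\|_F^2\le\|\mathbf B_N\|_2^2\operatorname{rank}(\mathbf B_N\boldsymbol\Pi_E)$, and likewise for the adjoint. After decreasing $c$, condition (3.6) therefore implies, for each choice of sign,
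$$
\max\{\mathcal N(E\pm\delta),\mathcal N(E\pm3\delta)\}\ge c\,\mathcal N(E). \tag{3.7}
$$

Fix a small $\varepsilon>0$ and let $x\in K$. Apply Proposition 2.2(c) on a finite $\varepsilon$-net, using the strict monotonicity of $S$ on each side of $u_0$. By the pigeonhole principle, some $E$ within $3\varepsilon N$ of $Nx$ has $\ln\mathcal N(E)\ge N(S(x)-O(\varepsilon))$.

Move $E$ toward $Nx$ using (3.7). After at most $3\varepsilon N/\delta$ steps it is within $3\delta$ of $Nx$. The total loss is $e^{-O(\varepsilon N)}$, so for small $\varepsilon$ condition (3.6) holds throughout. Hence $[Nx-4\delta,Nx+4\delta]$ contains at least $e^{N(S(x)-O(\varepsilon))}$ eigenvalues of $\mathbf H$. Let $\varepsilon\to0$, and replace $\delta$ by $\delta/8$. $\square$

A *$q$-product algorithm* is a randomized algorithm that accesses its input through at most $q$ adaptively chosen matrix-vector products. The next lemma is a version of the simulation in [CDLLN23]. To obtain the sharp constant, we keep track of the exact subspace that is explored.

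Put $r=q+1$, and let $\mathbf g_1,\dots,\mathbf g_n$ be independent standard Gaussian vectors in $\mathbb C^r$. Given real numbers $\lambda_i$, associate with each vector polynomial $\mathbf p\in\mathbb C[x]^r$ the vector
$$
\widehat{\mathbf p}=(\mathbf g_i^*\mathbf p(\lambda_i))_{i=1}^n\in\mathbb C^n.
$$
A *chain* is a sequence of spaces starting from the constants $\mathcal V_0=\mathbb C^r$, with $\mathcal V_j=\mathcal V_{j-1}+\operatorname{span}\{x\mathbf p_j\}$ for some $\mathbf p_j\in\mathcal V_{j-1}$.

**Lemma 3.6.** *Run a $q$-product algorithm on $\mathbf U\boldsymbol\Lambda\mathbf U^*$, where $\boldsymbol\Lambda=\operatorname{diag}(\lambda_i)$ and $\mathbf U$ is Haar unitary. The run can be simulated in distribution by a procedure that does not depend on $\boldsymbol\Lambda$, builds a chain adaptively, and at stage $j\le q$ sees only the inner products $\widehat{\mathbf p}^*\widehat{\mathbf p}'$ for $\mathbf p,\mathbf p'\in\mathcal V_j$. If the output is a vector $\mathbf z$, then $\mathbf U^*\mathbf z$ is realized as $\widehat{\mathbf p}$ for some $\mathbf p\in\mathcal V_q$.*

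*For every chain and all $\mathbf p,\mathbf p'\in\mathcal V_q$, both $\mathbf p$ and $\mathbf p\wedge\mathbf p'$ have degree at most $q$.*

*Proof.* Reveal $\mathbf U$ only as it is needed. Given its action on the subspace revealed so far, it is a Haar isometry between the orthogonal complements.

At query $j$, the new direction of the query is mapped by $\mathbf U^*$ to a uniform unit vector orthogonal to the revealed subspace. Generate this vector by orthonormalizing $\widehat{\mathbf e}_j$, which has not been used before. The image of the query is then $\widehat{\mathbf p}_j$ with $\mathbf p_j\in\mathcal V_{j-1}$, and $\boldsymbol\Lambda\widehat{\mathbf p}_j=\widehat{x\mathbf p_j}$. To apply $\mathbf U$ to this vector, map its revealed component back and send its new direction to an independent uniform unit vector in the complement.

Every coefficient in these operations is determined by the stated inner products. An output vector is treated as one more query, using $\widehat{\mathbf e}_r$ and no product.

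The degree bounds follow by induction. Write two elements of $\mathcal V_j$ as $\mathbf p+\gamma x\mathbf p_j$ and $\mathbf p'+\gamma'x\mathbf p_j$, with $\mathbf p,\mathbf p'\in\mathcal V_{j-1}$. In their wedge product the term with $x^2$ vanishes, so the degree grows by at most one. $\square$

**Theorem 3.7.** *For an aperiodic system, fix $u\in(u_{\min},u_0)$ and $0<t<\kappa(u)$. Let $q=\lfloor tN\rfloor$.*

*(a) If a $q$-product algorithm is run on $\mathbf U\mathbf A\mathbf U^*$, with $\mathbf U$ Haar unitary, and returns a unit vector $\mathbf z$, then $\mathbf z^*\mathbf U\mathbf A\mathbf U^*\mathbf z>u$ with high probability.*

*(b) There are random $n\times n$ Hermitian matrices $\mathbf H_0,\mathbf H_1$ such that, for each $\beta\ge0$ and uniformly over realizations,*
$$
\operatorname{tr}e^{-\beta\mathbf H_0}=(1+o(1))Z(\beta),\qquad\frac1N\ln\operatorname{tr}e^{-\beta\mathbf H_1}\to\max_{u\le x\le u_{\max}}(S(x)-\beta x).
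$$
*The outputs of any $q$-product algorithm on $\mathbf H_0$ and on $\mathbf H_1$ are $o(1)$ apart in total variation.*

Suppose $\beta>0$ is regular and $t<\kappa(u(\beta))$. Taking $u$ slightly above $u(\beta)$ makes the two partition functions differ exponentially. So for some $c>0$ and large $N$, no algorithm using $tN$ products can estimate each of them within a factor $e^{cN}$ with probability $2/3$.

*Proof of (a).* Apply Lemma 3.4 at a point $u'>u$ with $\kappa(u')>t$. Consider the $O(N)$ cells of a grid of mesh $\delta/(2N)$ that lie in $K$. By Lemma 3.5, each contains exponentially many eigenvalues.

For a fixed $\mathbf p$, each event $|\mathbf g_i^*\mathbf p(\lambda_i)|^2\ge\|\mathbf p(\lambda_i)\|^2$ has probability at least $1/e$. As $\mathbf p$ ranges over degree at most $q$, these events are defined by the signs of functions of $(\lambda_i,\mathbf g_i)$ in a real vector space of dimension $O(N^3)$. They therefore form a class of VC dimension $O(N^3)$.

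Symmetrization and the Sauer–Shelah lemma [Ver18, §8.3] bound the expected uniform deviation of their frequencies, in a cell with $M$ eigenvalues, by $O(\sqrt{N^3\ln M/M})$. So with high probability, for every $\mathbf p$ and every cell, the event holds for at least a quarter of the indices. Also $\max_i\|\mathbf g_i\|^2\le N^2$ with high probability.

Let $\mathbf p$ represent the output as in Lemma 3.6. Apply Lemma 3.4 to $\phi=\|\mathbf p\|^2$. The interval $J$ contains a cell, so Lemma 3.5 and (3.2) give
$$
1=\|\widehat{\mathbf p}\|^2\ge e^{-o(N)}\inf_J\phi e^{NS},\qquad
\sum_{\lambda_i\le u'}|\mathbf g_i^*\mathbf p(\lambda_i)|^2\le e^{o(N)}\|\phi e^{NS}\|_{[\lambda_{\min},u']}.
$$
The last sum is thus exponentially small. The Rayleigh quotient is at least $u'-o(1)$. $\square$

*Proof of (b).* We delete the low eigenvalues and hide the deletion by slightly randomizing the other multiplicities.

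*Construction.* Round the eigenvalues of $\mathbf A$ to multiples of $N^{-2}$. This gives $O(N^2)$ values $y$, with multiplicities $n_y\ge1$. Let
$$
Y_-=\{y<u\},\qquad Y_+=\{y\ge u:n_y\ge e^{\sqrt N}\}.
$$
By (3.2), $n_y\le e^{NS(y)+o(N)}$. By Lemma 3.5, applied to the middle third of the interval $J$ of Lemma 3.4, each such $J$ contains a point $y\in Y_+$ with $n_y\ge e^{NS(y)-o(N)}$. Hence for large $N$ and all real $\phi$ of degree at most $2q$,
$$
\sum_{y\in Y_-}n_y|\phi(y)|\le e^{-cN}\max_{y\in Y_+}n_y|\phi(y)|. \tag{3.8}
$$
Let $y_0\in Y_+$ have the largest multiplicity, and put $n_-=\sum_{Y_-}n_y$. Taking $\phi=1$ gives $n_-\le e^{-cN}n_{y_0}$.

For $y\in Y_+\setminus\{y_0\}$, draw independent $\xi_y\sim\mathcal N(0,N^{-20}n_y^2)$ and add $\lfloor\xi_y\rfloor$ to the multiplicity of $y$. Adjust the multiplicity of $y_0$ to keep the total equal to $n$. If some $|\xi_y|>N^{-9}n_y$, which has probability $o(1)$, make none of these changes. This defines the spectrum of $\mathbf H_0/N$.

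For $\mathbf H_1/N$, in addition move all eigenvalues in $Y_-$ to $y_0$. Give both matrices Haar eigenvectors. Multiplicities on $Y_+$ change by a factor $1+O(N^{-7})$, so the trace statements follow from (3.2) and Proposition 2.2(c).

*Gaussian approximation.* Let $\mathbf M_y$ be the sum of $\mathbf g_i\mathbf g_i^*$ over the eigenvalues placed at $y$. The procedure of Lemma 3.6 observes the linear functionals
$$
\sum_y\operatorname{tr}(\mathbf F(y)\mathbf M_y),\qquad\mathbf F=\mathbf P\mathbf C\mathbf P^*, \tag{3.9}
$$
where the columns of $\mathbf P$ lie in its chain and $\mathbf C$ is a constant Hermitian matrix.

If $y\in Y_+$ has multiplicity $m$, then $\mathbf M_y$ is complex Wishart. The density of $\mathbf X=(\mathbf M_y-m\mathbf I)/\sqrt m$ is proportional to
$$
\det(\mathbf I+\mathbf X/\sqrt m)^{m-r}e^{-\sqrt m\operatorname{tr}\mathbf X}=\exp\Big(-\tfrac12\|\mathbf X\|_F^2+O(N^{12}/\sqrt m)\Big)\qquad(\|\mathbf X\|_F\le N^4).
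$$
Both this law and the standard Gaussian law on Hermitian matrices have $\mathbb E\|\mathbf X\|_F^2=r^2$. They are therefore $O(N^{-6})$ apart in total variation. Replacing the scale $\sqrt m$ by $\sqrt{n_y}$ costs $O(rN^{-7})$, and removing the floors costs $N^{O(1)}e^{-\sqrt N/2}$.

Set $\xi_{y_0}=-\sum_{y\ne y_0}\xi_y$. At total cost $o(1)$, we may thus assume
$$
\mathbf M_y=(n_y+\xi_y)\mathbf I+\sqrt{n_y}\,\mathbf X_y\qquad(y\in Y_+),
$$
with independent standard Gaussian Hermitian $\mathbf X_y$. Under $\mathbf H_1$ there is an additional term $n_-\mathbf I$ at $y_0$. We let the procedure stop if it meets a Gram matrix that is not positive semidefinite.

*Comparison.* Couple the matrices $\mathbf M_y$ for $y\notin Y_+$ and condition on them, omitting those in $Y_-$ under $\mathbf H_1$. The two experiments are now Gaussian with a common covariance. With $\phi=\operatorname{tr}\mathbf F$, the functional (3.9) has variance and difference of means
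$$
\sigma^2(\mathbf F)=\sum_{Y_+}n_y\|\mathbf F(y)\|_F^2+N^{-20}\sum_{Y_+}n_y^2(\phi(y)-\phi(y_0))^2,
$$
$$
\Delta(\mathbf F)=\sum_{Y_-}n_y(\phi(y)-\phi(y_0))+\sum_{Y_-}\operatorname{tr}\big(\mathbf F(y)(\mathbf M_y-n_y\mathbf I)\big).
$$

The polynomial $\|\mathbf F\|_F^2$ may have degree $4q$, which is too large for (3.8). However, $\chi=\phi^2-\|\mathbf F\|_F^2$ is twice the sum of the principal $2\times2$ minors of $\mathbf F$. By Cauchy–Binet and the wedge bound in Lemma 3.6, $\deg\chi\le2q$. Also $\deg\phi\le2q$, and both $\phi^2$ and $|\chi|$ are at most $r\|\mathbf F\|_F^2$.

If $\sigma(\mathbf F)\le1$, then (3.8) gives
$$
\sum_{Y_-}n_y|\phi(y)-\phi(y_0)|\le N^{10}e^{-cN},\qquad\sum_{Y_-}n_y|\chi(y)|\le re^{-cN},\qquad n_-\phi(y_0)^2\le re^{-cN}.
$$
Since $n_y\ge1$, it follows that
$$
\sum_{Y_-}n_y\|\mathbf F(y)\|_F^2\le2N^{20}e^{-2cN}+3re^{-cN}.
$$
Put $R^2=\sum_{Y_-}\|\mathbf M_y-n_y\mathbf I\|_F^2/n_y$, so that $\mathbb ER^2=r^2|Y_-|=O(N^4)$. By Cauchy–Schwarz and scaling, for every chain and every $\mathbf F$ in (3.9),
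$$
|\Delta(\mathbf F)|\le e^{-cN/3}(1+R)\,\sigma(\mathbf F). \tag{3.10}
$$

Orthonormalize the functionals in the covariance inner product as the procedure requests them. Those of zero variance agree in the two experiments, by (3.10). Given the past, each remaining functional $\mathbf F_i$ is a Gaussian of unit variance whose two means differ by $\Delta(\mathbf F_i)$.

By the chain rule, the relative entropy of the two runs is $\frac12\mathbb E\sum_i\Delta(\mathbf F_i)^2$. Applying (3.10) to $\sum_i\Delta(\mathbf F_i)\mathbf F_i$ bounds this by $\frac12e^{-2cN/3}(1+R)^2$. Pinsker's inequality and averaging over the conditioning complete the proof. $\square$

### 3.3. The threshold and a stopping criterion

We can now say what SLQ computes on both sides of the threshold.

**Theorem 3.8.** *For an aperiodic system, let $k\ge1$ and $k/N\to t\in[0,\infty)$. For each $\beta\ge0$, in probability,*
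$$
\theta_k\to a(t),\qquad\frac1N\ln Z_k(\beta)\to\max_{a(t)\le x\le u_{\max}}(S(x)-\beta x).
$$
*In particular, if $\beta>0$ is regular and $t<\kappa(u(\beta))$, then $Z_k(\beta)\le e^{-cN}Z(\beta)$ with high probability.*

*Proof.* If an interval $J$ contains $M$ eigenvalues, then $n\Psi(J)$ has mean $M$ and variance at most $M$. So the counts in Proposition 2.2(c) transfer to $n\Psi$ on each fixed interval, with high probability.

Theorem 3.7(a), applied to the lowest Ritz vector, gives $\theta_k\ge a(t)-o(1)$ in probability. If $t=0$, the reverse bound follows from $\theta_k\le\mathbf v^*\mathbf A\mathbf v\to u_0$.

If $t>0$, fix $a\in(a(t),u_0)$ and $\eta>0$. With $\pi_N$ from Lemma 3.2, put
$$
p=\pi_N\cdot(B-x)^j,\qquad B=u_{\max}+1,\qquad j=\lfloor(t-\kappa(a))N/2\rfloor.
$$
Then $\deg p<k$ for large $N$. For small $\eta$, (3.2) gives
$$
n\int_{x>a+\eta}p^2d\Psi\le e^{o(N)}(B-a-\eta)^{2j}.
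$$
For any $\varepsilon>0$, integrating over $[a-2\gamma,a-\gamma]$ with $\gamma$ small gives $n\int p^2d\Psi\ge e^{-\varepsilon N}(B-a)^{2j}$ with high probability. Here we used continuity and $L(a)+S(a)=0$. Taking $\varepsilon$ small shows that $p(\mathbf A)\mathbf v$ has Rayleigh quotient at most $a+\eta+o(1)$. This proves the first limit.

The upper bound in the second limit is (3.2) with $\phi=e^{-\beta Nx}\mathbb 1(x\ge\theta_k)$. The lower bound is trivial for $\beta=0$, and follows from Theorem 3.3 if $u(\beta)>a(t)$.

In the remaining case, $a(t)>u_{\min}$ and the maximum is attained at $a(t)$. By the Chebyshev–Markov–Stieltjes inequality [Sze75, §3.41], the weight of $G_k$ at $\theta_k$ is at least $\Psi((-\infty,\theta_k])$. For small $\varepsilon>0$ we therefore have, with high probability,
$$
Z_k(\beta)\ge n\Psi((-\infty,a(t)-\varepsilon])\,e^{-\beta N(a(t)+\varepsilon)}.
$$
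Apply Proposition 2.2(c) and let $\varepsilon\to0$. $\square$

Below the threshold, the computed thermal energy stays at the smallest Ritz value. This can be observed during the run. Let
$$
E_k(\beta)=\frac{\int xe^{-\beta Nx}dG_k}{\int e^{-\beta Nx}dG_k}.
$$

**Corollary 3.9.** *For an aperiodic system, let $\beta_0>0$ be regular and fix $0<\eta<u(\beta_0)-u_{\min}$. Stop at the first $k$ for which $E_k(\beta_0)-\theta_k\ge\eta$. Then $k/N\to\kappa(u(\beta_0)-\eta)$ in probability. With high probability, the error bounds of Theorem 3.3 hold at this $k$ for all $\beta\in[0,\beta_0]$.*

*Proof.* The node $\theta_k$ is nonincreasing in $k$. The estimate $Z_k(\beta)$ is nondecreasing, as in (3.1), because $G_k$ is also the Gaussian rule for $G_{k+1}$. The limits in Theorem 3.8 are continuous in $t$, so the convergence is uniform for $k/N$ in bounded sets.

By convexity, $E_k(\beta_0)$ lies between difference quotients of $-N^{-1}\ln Z_k$ at $\beta_0\pm\varepsilon$. The limiting quotients lie between $\max\{u(\beta_0+\varepsilon),a(t)\}$ and $\max\{u(\beta_0-\varepsilon),a(t)\}$. Since $u$ is continuous at the regular point $\beta_0$,
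$$
E_k(\beta_0)-\theta_k=\max\{u(\beta_0)-a(k/N),0\}+o(1)
$$
in probability, uniformly for bounded $k/N$. This identifies the stopping time. Finally, apply Theorem 3.3 with $t$ strictly between $\kappa(u(\beta_0))$ and $\kappa(u(\beta_0)-\eta)$. $\square$

## 4. Comparison with the kernel polynomial method

Let $W=u_{\max}-u_{\min}$. We first show that the threshold is always smaller in order than the bound from unweighted approximation.

**Proposition 4.1.** *For an aperiodic system, $\kappa(u(\beta))=o(\sqrt\beta)$ as $\beta\to\infty$. If $u(\beta)-u_{\min}=O(\beta^{-\gamma})$, then $\kappa(u(\beta))$ is $O(\ln\beta)$ when $\gamma=2$, and is bounded when $\gamma>2$.*

*Proof.* Put $\psi(y)=S'(u_{\min}+y)$. By (1.1) and concavity,
$$
\kappa(u(\beta))\le\frac{\sqrt W}{2\pi}\int_0^{u_0-u_{\min}}\frac{\min\{\beta,\psi(y)\}}{\sqrt y}\,dy.
$$
The function $\psi$ is nonincreasing and integrable, so $\psi(y)=o(1/y)$ as $y\to0$. The first claim follows from $\int_0^\infty\min\{\beta,\varepsilon/y\}y^{-1/2}dy=4\sqrt{\varepsilon\beta}$. Under the additional hypothesis $\psi(y)=O(y^{-1/\gamma})$, which gives the other two. $\square$

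Undamped KPM replaces $e^{-\beta Nx}$ by its Chebyshev projection of degree $2k$ on $[\lambda_{\min},\lambda_{\max}]$. It integrates this polynomial against the average of $m$ independent copies of $n\Psi$, using $k$ products per copy.

**Proposition 4.2.** *For an aperiodic system, fix $\beta>0$. Suppose $m=e^{o(N)}$ and $k/N\to t>0$, where*
$$
\frac{4t^2}{\beta W}<\frac12\ln d-P(\beta)-\beta u_{\min}. \tag{4.1}
$$
*Then with high probability the undamped KPM estimate of $Z(\beta)$ has relative error at least $e^{cN}$.*

*Proof.* Normalize the exponential as $f(x)=e^{-\beta N(x-\lambda_{\min})}$. Substitute $x=\lambda_{\min}+(\lambda_{\max}-\lambda_{\min})(1-\cos\vartheta)/2$, and put $\tau=\beta N(\lambda_{\max}-\lambda_{\min})/2$. The projection $p$ satisfies
$$
f-p=2\sum_{j>2k}b_j\cos j\vartheta,\qquad b_j=e^{-\tau}I_j(\tau).
$$
Write $b=b_{2k+1}$. The uniform asymptotics of the Bessel function [DLMF, §10.41] give $b\ge e^{-4t^2N/(\beta W)-o(N)}$. They also give $b_{j+1}/b_j\to\varrho\in(0,1)$ for $j=2k+O(1)$. These ratios decrease in $j$ by Turán's inequality. So uniformly in $\vartheta$,
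$$
f-p=2b\Big(\operatorname{Re}\frac{e^{i(2k+1)\vartheta}}{1-\varrho e^{i\vartheta}}+o(1)\Big).
$$

Since $P(\beta)\ge\ln d-\beta u_0$, condition (4.1) implies $f=o(b)$ within $O(1/N)$ of $u_0$. In that range there are thus two intervals of length $\delta/N$ on which $p\ge b/2$ and $p\le-b/2$, respectively. By Lemma 3.5, we can form $M=ne^{-o(N)}$ disjoint pairs of eigenvalues, with one member in each interval.

The weights $\omega_i$ of the first vector are uniform on the simplex $\sum\omega_i=n$. Condition on the other vectors, the unpaired weights, and the sum within each pair. The splits within pairs are then independent and uniform. With high probability the pair sums total at least $M$, and the estimate then has a log-concave conditional density with variance at least $b^2M/(12m^2)$.

Such a density is bounded by the reciprocal of its standard deviation. The error is therefore at least $b\sqrt n\,e^{-o(N)}$ with high probability. Compare this with $\operatorname{tr}f(\mathbf A)=e^{N(P(\beta)+\beta u_{\min})+o(N)}$ and use (4.1). $\square$

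As $\beta\to\infty$, we have $P(\beta)+\beta u_{\min}\to S(u_{\min})$. If this residual entropy is below $\frac12\ln d$, then for large $\beta$ KPM fails at every $0<t<c\sqrt\beta$, while SLQ succeeds with $t=o(\sqrt\beta)$.

For example, consider the Ising chain $\mathbf H=-\sum_j(\sigma^x_j\sigma^x_{j+1}+g\sigma_j^z)$ with $g>0$. Its free-fermion solution [Pfe70] has a nonconstant dispersion, so the system is aperiodic, and
$$
P(\beta)=\frac1\pi\int_0^\pi\ln\big(2\cosh(\beta|g-e^{i\vartheta}|)\big)\,d\vartheta .
$$
Here $S(u_{\min})=0$. For $g\ne1$, the difference $u(\beta)-u_{\min}$ decays exponentially, so one budget $tN$ suffices for SLQ at every fixed positive temperature. For $g=1$ it is $O(\beta^{-2})$, and $O(N\ln\beta)$ steps suffice at large $\beta$.

## 5. Outlook

For aperiodic lattice systems, the entropy function determines the cost of SLQ at each regular temperature, and the same constant bounds every matrix-vector algorithm in the sense of Theorem 3.7.

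Several questions remain. Apart from Theorem 3.1, the results take $N\to\infty$ at fixed temperature and do not give the width of the transition. The stopping rule is likewise justified asymptotically and is not a finite-size certificate. We do not treat rounding errors. Finally, the lower bounds hide the tensor structure of $\mathbf H$ behind a random rotation, so they say nothing about algorithms that apply its local terms separately.
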